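# Limit distributions of a stochastic approximation algorithm with a singular estimating function

Claude

*Autonomous unpublished manuscript*

We consider the stochastic approximation (SA) algorithm that estimates the location of a univariate exponential power component of shape $\beta<1$ by resampling a fixed data set. All other parameters are held fixed. The estimating function has a pole at every observation. Suppose that the starting value has a density, and that the gains decrease to zero while their partial sums $t_n$ diverge. With $\kappa=1/\{(1-\beta)(2-\beta)\}$, we obtain three limit laws. For a single component with $\kappa<1$, the iterates escape to infinity in probability at the rate $t_n^{1/(2-\beta)}$, with a limit of Dynkin–Lamperti type that depends on neither the data nor the gains. For a single component with $\kappa>1$ and gains proportional to $n^{-a}$, $a\kappa\le1$, they converge in distribution, but not in probability, to an explicit law charging every observation. In a mixture, if $\kappa<1$ or the gains are proportional to $n^{-a}$ with $a\kappa<1$, the component escapes at the rate $(\log t_n)^{1/\beta}$, with a symmetric Pareto limit.

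*Keywords and Phrases:* stochastic approximation algorithm, exponential power mixture models, generalized arcsine law, metastability.

## 1 Introduction

Let $X_1,\dots,X_N$ be real observations, and let a location $\theta$ be estimated from the equation

$$\frac1N\sum_{j=1}^N H(\theta,X_j)=0. \tag{1}$$

Zhang and Liang (2008) solve such equations by the method of Robbins and Monro (1951), drawing one observation at random in each iteration. Their convergence theorem allows discontinuous $H$, and applies on the event that the iterates keep away from the irregular points. They verify its conditions for exponential power mixtures whose shapes are at least one. For a shape $\beta<1$, the score is infinite when the location equals an observation, and they delete these points from the parameter space. Yet the deleted points are exactly the local maxima in the location, because the log-likelihood is strictly convex between observations. The algorithm is thus attracted to the points at which its steps become unbounded. We ask where the $n$th iterate is then to be found.

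The general theory does not answer this question. Davis *et al.* (2020) and Bianchi, Hachem and Schechtman (2022) need a locally Lipschitz objective. Grimmer (2019) relaxes Lipschitz continuity under convexity. Nguyen *et al.* (2026) allow heavy-tailed noise, but require a Lipschitz mean field.

The closest limit theorems come from other fields. The law in our Theorem 1 is that of the Dynkin–Lamperti renewal theorem (Feller, 1971, Chapter XIV). Thaler (1998) proved such laws for a fixed measure preserving map, a standard example being Boole's map $y\mapsto y-1/y$ (Adler and Weiss, 1973). Hata and Yano (2021) and Nakamura *et al.* (2022) obtained arcsine laws for identically distributed random maps. Our maps change with time, and the observations may trap the orbit in several places. The generator in Theorem 2 has the form found for Lévy-driven diffusions by Imkeller and Pavlyukevich (2008) and, with decreasing noise, by Pavlyukevich (2007). In those papers the heavy tails are an assumption. Here the noise takes finitely many values and the algorithm produces the tails itself. We borrow two ideas from the theory of expanding maps: invariant classes of log-Lipschitz densities (Liverani, 1995), and the evaluation of an escape rate from the density at a small hole (González-Tokman, Hunt and Wright, 2011). Theorem 3 is akin to Darling's (1952) result that one term dominates a sum with slowly varying tails.

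Section 2 describes the algorithm and states four lemmas. Section 3 gives two limit theorems for a single component, and section 4 treats mixtures. Examples and a discussion follow in sections 5 and 6. The lemmas are proved in the last section.

## 2 A stochastic approximation algorithm with a singular estimating function

Let $x_1<\dots<x_K$, $K\ge2$, be the distinct observed values and $p_1,\dots,p_K$ their relative frequencies. After rescaling the data, the model is

$$f(x\mid\theta)=\omega\varphi(x-\theta)+(1-\omega)f_1(x),\qquad \varphi(x)\propto e^{-|x|^\beta},$$

where $0<\beta<1$ and $0<\omega\le1$. The fixed density $f_1$ represents the other components and is positive at the data. Put

$$\alpha=1-\beta,\qquad \kappa=\frac1{\alpha(1+\alpha)}.$$

Then $\kappa<1$ if and only if $\beta<(3-\sqrt5)/2\approx0.382$. Absorbing a factor $\beta$ into the gains, we take

$$H(\theta,x_i)=\frac1\beta\frac{\partial\log f(x_i\mid\theta)}{\partial\theta}=-P_i(\theta)\frac{\operatorname{sgn}(\theta-x_i)}{|\theta-x_i|^{\alpha}},\qquad P_i(\theta)=\frac1{1+b_ie^{|\theta-x_i|^\beta}}.$$

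All $b_i$ vanish if $\omega=1$, and all are positive otherwise. The algorithm is

$$\theta_{n+1}=\theta_n+\gamma_nH(\theta_n,Z_{n+1}), \tag{2}$$

where the $Z_n$ are independent and $\mathbb P(Z_n=x_i)=p_i$. We use two conditions throughout.

**C1.** The gains $\gamma_n>0$ are non-increasing, $\gamma_n\to0$, and $t_n=\sum_{k<n}\gamma_k\to\infty$.

**C2.** $\theta_0$ has a Lebesgue density and is independent of $\{Z_n\}$.

With $\delta=|\theta-x_i|$, differentiation in $\theta$ gives

$$H'=\alpha P_i\delta^{-1-\alpha}+\beta P_i(1-P_i)\delta^{-2\alpha}>0,\qquad |H''|\le4(1+1/\delta)H'. \tag{3}$$

Hence $T_{n,i}(\theta)=\theta+\gamma_nH(\theta,x_i)$ maps each of $(-\infty,x_i)$ and $(x_i,\infty)$ increasingly onto $\mathbb R$, with derivative greater than one. In particular, $\theta_n$ has a density $q_n$. The function $h=\sum_ip_iH(\cdot,x_i)$ has exactly one zero $z_i$ in $(x_i,x_{i+1})$. We call $B_i=(z_{i-1},z_i)$ the basin of $x_i$, with $z_0=-\infty$ and $z_K=\infty$. Write

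$$\mathcal D=[x_1,x_K],\qquad d(y)=\min_i|y-x_i|,\qquad r_n=\gamma_n^{1/(1+\alpha)}.$$

Step $n$ is an *overshoot* if it jumps over $Z_{n+1}$. Two facts follow from $|H|\le\delta^{-\alpha}$ and the sign of $H$.

- An overshoot starts within $r_n$ of $Z_{n+1}$, and every other step has length at most $r_n$.
- A step that is not an overshoot cannot leave $\mathcal D$ or jump across it. Outside $\mathcal D$, it moves towards $\mathcal D$.

Let $\psi_{n,i}(y)$ be the preimage of $y$ under $T_{n,i}$ that lies on the same side of $x_i$ as $y$. Then

$$q_{n+1}(y)=\sum_ip_i\,q_n(\psi_{n,i}(y))\,\psi_{n,i}'(y)+\sum_ig_{n,i}(y), \tag{4}$$

where $g_{n,i}$, the contribution of the other preimage, is the landing density of overshoots over $x_i$. Define

$$J_{n,i}=p_i\{\gamma_n/(1+b_i)\}^{1/\alpha}q_n(x_i),\qquad J_n=\sum_iJ_{n,i}.$$

**Lemma 1.** *There is a constant $L$ with the following property. If $\gamma_n\le1$ and $\log q_n$ has Lipschitz constant $\ell$, then $\log q_{n+1}$ has Lipschitz constant $\max(\ell,L/r_n)$.*

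Densities with a Lipschitz logarithm are dense among all densities in $L^1$, as convolution with a narrow Laplace kernel shows. Also, (4) is an $L^1$ contraction. In proving limit laws we may therefore assume that, from some time $m$ on, $\log q_n$ has Lipschitz constant $L/r_n$. We do so from now on, and enlarge $m$ when necessary. Positive constants $c,C$ do not depend on $n\ge m$. Since $q_n$ integrates to one,

$$q_n\le L/(2r_n),\qquad J_n\le C\gamma_n^{1/\alpha}/r_n=C\gamma_n^\kappa. \tag{5}$$

**Lemma 2.** *Let $s=|y-x_i|$. Then $g_{n,i}(y)\le CJ_{n,i}\max(s,r_n)^{-1-1/\alpha}$. Moreover, uniformly in $n$ as $s/r_n\to\infty$,*

$$g_{n,i}(y)=(1+o(1))\,\alpha^{-1}J_{n,i}\,s^{-1-1/\alpha}.$$

Thus step $k$ is an overshoot that lands on a given side of $\mathcal D$, at distance more than $R$, with probability

$$(1+o(1))J_kR^{-1/\alpha}\qquad(R\to\infty,\text{ uniformly in }k). \tag{6}$$

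**Lemma 3.** *For $\nu>0$, let $G=(1+h^2)^{\nu/(2\alpha)}$ and $A_n=\sup_{\mathcal D}q_n/G$. On $\mathcal D$, $G$ is comparable to $d^{-\nu}$. There is an $M$ such that, for $y\in\mathcal D$ and $d=d(y)>0$,*

$$\frac{q_{n+1}(y)}{G(y)}\le\begin{cases}(1-c\gamma_nd^{-1-\alpha})A_n+CJ_nd^{\,\nu-1-1/\alpha},& d\ge Mr_n,\\ CJ_nr_n^{\,\nu-1-1/\alpha},& d<Mr_n.\end{cases}$$

**Lemma 4.** *Let $S_n=\sum_{k=m}^{n-1}J_k$ and $I_n=\int_{r_n}^2s^{\alpha-1/\alpha}\,ds$. Put $e(R)=1$ if $\omega=1$, and $e(R)=\exp(R^\beta)$ if $\omega<1$. For $R\ge1$,*

$$\sum_{k=m}^{n-1}\gamma_k\mathbb P(d(\theta_k)<R)\le CI_nS_n+Ce(R)\Big\{R^{1+\alpha}+S_n\int_1^\infty\frac{\min(s,R)^{1+\alpha}}{s^{1+1/\alpha}}\,ds\Big\}.$$

The order of $I_n$ is $1$, $\log(1/\gamma_n)$ or $\gamma_n^{1-\kappa}$, according as $\kappa<1$, $\kappa=1$ or $\kappa>1$.

## 3 Two limit theorems for the SA algorithm

In this section $\omega=1$. An overshoot of length $R$ is followed by a return that uses a total gain of order $R^{1+\alpha}$. By (6), these return times have tail index $\kappa$, which explains the two regimes below.

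### 3.1 Escape to infinity

**Theorem 1.** *Assume C1–C2, $\omega=1$ and $\kappa<1$. Then*

$$\frac{\theta_n}{\{(1+\alpha)t_n\}^{1/(1+\alpha)}}\longrightarrow\sigma W^{1/(1+\alpha)}\quad\text{in distribution},$$

*where $\sigma=\pm1$ with equal probabilities, and $W$ is independent of $\sigma$ with density*

$$\frac{\sin\pi\kappa}{\pi}\,\frac1{w^{\kappa}(1+w)},\qquad w>0.$$

**Proof.** Put $Y(\theta)=d(\theta)^{1+\alpha}/(1+\alpha)$. Given $T,s,y>0$, let $n$ be the last index with $t_n\le sT$. Let $\Pi_T^\pm(s,y)$ be the probability that $\theta_n$ lies to the right (left) of $\mathcal D$ and $Y(\theta_n)>yT$.

*Step 1: decomposition at the last overshoot.* Whichever observation is drawn, step $k$ lowers $Y$ by $\gamma_k(1+o(1))$, uniformly in $k$ as $d(\theta_k)\to\infty$. Fix $\epsilon\in(0,1)$ and let $T$ be large.

Suppose that the event defining $\Pi_T^\pm$ occurs. Then either $Y(\theta_m)>yT$, which has probability $o(1)$, or the last overshoot, at a step $k\in[m,n)$, landed on that side with

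$$Y(\theta_{k+1})>yT+(1-\epsilon)(t_n-t_{k+1}).$$

Conversely, such a landing with $1+\epsilon$ in place of $1-\epsilon$ forces the event. It also excludes further overshoots before time $n$, so these landings are disjoint events for different $k$.

Let $\Lambda_T$ put mass $\{(1+\alpha)T\}^{-\kappa}J_k$ at $t_{k+1}/T$, for each $k\ge m$. Using (6) and letting $\epsilon\downarrow0$, we obtain, as $T\to\infty$,

$$\Pi_T^\pm(s,y)=(1+o(1))\int_{[0,s]}(y+s-u)^{-\kappa}\,d\Lambda_T(u)+o(1). \tag{7}$$

*Step 2: the limit of $\Lambda_T$.* Taking $y=1$ in (7) shows that $\Lambda_T[0,s]$ stays bounded for each $s$. Consider a sequence $T\to\infty$ along which $\Lambda_T$ converges vaguely on $[0,\infty)$ to a measure $\Lambda$.

Apply Lemma 4 with $R^{1+\alpha}=(1+\alpha)yT$. Here $I_n$ is bounded, $S_n=O(T^\kappa)$, and the integral in the lemma is at most $C(yT)^{1-\kappa}$. After division by $T$, we have for each fixed $s_0$

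$$\int_0^{s_0}\{1-\Pi_T^+(s,y)-\Pi_T^-(s,y)\}\,ds\le C_{s_0}(y+y^{1-\kappa})+o(1).$$

The integrand is non-negative. Let $T\to\infty$, using (7) at the continuity points of $\Lambda$, and then let $y\downarrow0$. This gives

$$2\int_{[0,s]}(s-u)^{-\kappa}\,d\Lambda(u)=1\quad\text{for almost every }s.$$

Taking Laplace transforms, $\int e^{-\zeta u}d\Lambda(u)=\zeta^{-\kappa}/\{2\Gamma(1-\kappa)\}$. Hence

$$d\Lambda(u)=\frac{\sin\pi\kappa}{2\pi}\,u^{\kappa-1}\,du.$$

This limit is the same for every sequence and has no atoms.

*Step 3: conclusion.* Take $T=t_n$ and $s=1$ in (7), and substitute $w=(y+1-u)/u$. Then

$$\Pi^\pm_{t_n}(1,y)\to\frac{\sin\pi\kappa}{2\pi}\int_0^1(y+1-u)^{-\kappa}u^{\kappa-1}du=\frac{\sin\pi\kappa}{2\pi}\int_y^\infty\frac{dw}{w^\kappa(1+w)}.$$

The right side is $\mathbb P(W>y)/2$. Since $|\theta|-d(\theta)$ is bounded, the theorem follows. □

### 3.2 A limit law on the observations

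Define a generator on $\{1,\dots,K\}$ by

$$Q_{ij}=p_i\int_{B_j}|y-x_i|^{-1-1/\alpha}\,dy\quad(j\ne i),\qquad Q_{ii}=-\sum_{j\ne i}Q_{ij}. \tag{8}$$

Its off-diagonal entries are positive. It therefore has a unique stationary distribution $(\pi_1,\dots,\pi_K)$, and every $\pi_i$ is positive. Let $F(y)=y-\operatorname{sgn}(y)|y|^{-\alpha}$.

**Theorem 2.** *Assume C1–C2, $\omega=1$ and $\kappa>1$. Let $\gamma_n=\gamma n^{-a}$ for large $n$, where $0<a\le1/\kappa$. Then $F$ has a unique continuous invariant probability density $\rho$, and*

$$\int\Big|q_n(y)-\sum_{i=1}^K\frac{\pi_i}{r_n}\rho\Big(\frac{y-x_i}{r_n}\Big)\Big|\,dy\to0. \tag{9}$$

*In particular, $\theta_n$ converges in distribution to the law with mass $\pi_i$ at $x_i$. It does not converge in probability.*

**Proof.** *Step 1: concentration at scale $r_n$.* Use Lemma 3 with $\nu=1/\alpha-\alpha$, which exceeds one. Suppose that $A_n\le A\gamma_n^{\kappa-1}$, with $A$ a large constant, and put $\epsilon=\gamma_nd^{-1-\alpha}$. By (5), the two bounds in the lemma are at most

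$$\{(1-c\epsilon)A+C\epsilon\}\gamma_n^{\kappa-1}\quad\text{and}\quad C\gamma_n^{\kappa-1}.$$

On $\mathcal D$ we have $\epsilon\ge c\gamma_n$, so $A_{n+1}\le(1-c\gamma_n)A\gamma_n^{\kappa-1}$. As $a<1$, this is at most $A\gamma_{n+1}^{\kappa-1}$ for large $n$. By induction,

$$q_n(y)\le C\gamma_n^{\kappa-1}d(y)^{\alpha-1/\alpha},\qquad y\in\mathcal D. \tag{10}$$

Integration gives $\mathbb P(\theta_n\in\mathcal D,\ d(\theta_n)^{1+\alpha}>R\gamma_n)\le CR^{1-\kappa}$ for $R\ge1$.

Now consider $\theta_n>x_K$ with $d(\theta_n)^{1+\alpha}>R\gamma_n$; the left side is symmetric. Since the last overshoot, $d^{1+\alpha}$ has not increased, and it has fallen by at least $\gamma_j$ at each step $j$ that drew $x_K$. The probability that this event occurs with no overshoot since time $m$ tends to zero.

If the last overshoot was at step $k$, it landed with $d^{1+\alpha}>\gamma_n(R+N_k)$, where $N_k$ counts the draws of $x_K$ among $Z_{k+2},\dots,Z_n$. This binomial variable is independent of the landing point. Hoeffding's inequality gives $\mathbb E(R+N_k)^{-\kappa}\le C(R+n-k)^{-\kappa}$. By Lemma 2 and (5), the total probability of these cases is at most

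$$C\sum_{k=m}^{n-1}(\gamma_k/\gamma_n)^\kappa(R+n-k)^{-\kappa}\le CR^{1-\kappa}+Cn^{1-\kappa}\log n,$$

where we split the sum at $n/2$ and used $a\kappa\le1$. Consequently,

$$\lim_{R\to\infty}\limsup_n\mathbb P(d(\theta_n)>Rr_n)=0. \tag{11}$$

*Step 2: uniqueness of $\rho$.* Let $\mathcal P$ be the operator that pushes densities forward by $F$. Suppose that $\rho_1\ne\rho_2$ are continuous invariant probability densities. Then $\mathcal P(\rho_1-\rho_2)^+\ge(\rho_1-\rho_2)^+$, and equality holds because the integrals agree. The non-empty open set $O=\{\rho_1>\rho_2\}$ thus satisfies $F(O\setminus\{0\})\subset O$.

Take an interval in $O$, and suppose that none of its images contains $0$. The images are then intervals of non-decreasing length, and none contains $\pm1$, since $F(\pm1)=0$. Every orbit avoiding $0$ visits $[-1,1]$ infinitely often. So infinitely many images lie in $(-1,1)$, where $F'\ge1+\alpha$. Their lengths would be unbounded, which is impossible.

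Hence $O$ contains a neighbourhood of $0$, and therefore all points of large modulus. Every point is an iterate of a point of arbitrarily large modulus, so $O=\mathbb R$. This contradicts $\int\rho_1=\int\rho_2$.

*Step 3: the local profile.* Put $f_{n,i}(y)=r_nq_n(x_i+r_ny)$ and $w_{n,i}=\mathbb P(\theta_n\in B_i)$. The functions $f_{n,i}$ are uniformly bounded and their logarithms are $L$-Lipschitz. Any subsequence has a further subsequence along which, for each $j\ge0$, $f_{n-j,i}$ converges locally uniformly to some $f^{(j)}$ with $\int f^{(j)}\le1$.

In these coordinates $T_{n,i}$ is exactly $F$. On bounded sets, the other maps are displacements of order $\gamma_n/r_n\to0$ with derivatives tending to one. Overshoots over other observations contribute $O(r_nJ_n)\to0$. Since $r_{n+1}/r_n\to1$, (4) yields

$$f^{(j)}=\{(1-p_i)\mathrm{Id}+p_i\mathcal P\}f^{(j+1)}.$$

It follows that $f^{(0)}=\sum_lb_j(l)\mathcal P^lf^{(j)}$, where $b_j$ is the binomial$(j,p_i)$ mass function. As $0<p_i<1$,

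$$\|\mathcal Pf^{(0)}-f^{(0)}\|_1\le\sum_l|b_j(l)-b_j(l-1)|\to0\qquad(j\to\infty).$$

So $f^{(0)}$ is invariant, and (11) gives $\int f^{(0)}=\lim w_{n,i}$ along the subsequence. We can choose $i$ and the subsequence so that this limit is positive. Thus $\rho$ exists, and it is positive because its logarithm is Lipschitz. By Step 2, $f_{n,i}-w_{n,i}\rho\to0$ locally uniformly for every $i$. In particular,

$$J_{n,i}=p_i\gamma_n^\kappa\{\rho(0)w_{n,i}+o(1)\}. \tag{12}$$

*Step 4: the weights.* Fix a small $\epsilon>0$. Take a $C^2$ partition of unity $\chi_1,\dots,\chi_K$ in which $\chi_j$ equals the indicator of $B_j$ outside the $\epsilon$-neighbourhoods of the zeros of $h$. We may arrange that $|\chi_j'|\le C/\epsilon$ and $|\chi_j''|\le C/\epsilon^2$. Let $v_n$ be the probability vector with entries $\mathbb E\chi_j(\theta_n)$. By (10), $v_n-w_n\to0$.

For large $n$, a step that is not an overshoot can change $\chi_j$ only if it starts within $2\epsilon$ of a zero of $h$. There $|h|\le C\epsilon$ and no overshoot is possible. By Taylor's formula, the conditional mean change is at most $C\gamma_n(1+\gamma_n/\epsilon^2)$ in absolute value. By (10), the region has probability at most $C\epsilon\gamma_n^{\kappa-1}$. These steps therefore contribute $O(\epsilon\gamma_n^\kappa)$ to $v_{n+1}-v_n$.

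By Lemma 2, overshoots over $x_i$ contribute to the $j$th entry

$$\int\{\chi_j(y)-1_{i=j}\}g_{n,i}(y)\,dy=\frac{J_{n,i}}{\alpha}\Big\{\frac{Q_{ij}}{p_i}+O(\epsilon)+o(1)\Big\}.$$

Combining this with (12), and writing $\lambda_n=\rho(0)\gamma_n^\kappa/\alpha$, we get

$$v_{n+1}=v_n(\mathrm{Id}+\lambda_nQ)+\lambda_ne_n,\qquad\limsup_n\|e_n\|_1\le C\epsilon.$$

For large $n$, the matrix $\mathrm{Id}+\lambda_nQ$ is stochastic and any two rows overlap by at least $c\lambda_n$. Hence

$$\|v_{n+1}-\pi\|_1\le(1-c\lambda_n)\|v_n-\pi\|_1+\lambda_n\|e_n\|_1 .$$

Since $a\kappa\le1$, we have $\sum\lambda_n=\infty$, and so $\limsup\|w_n-\pi\|_1\le C\epsilon$. Letting $\epsilon\downarrow0$ gives $w_n\to\pi$. Step 3 and (11) now give (9).

Finally, condition on any event of positive probability determined by $\theta_0,Z_1,\dots,Z_k$. Then $\theta_k$ still has a density, so the limit law is unchanged. A limit in probability would thus be independent of all these events, and hence constant. This is impossible because $K\ge2$. □

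## 4 Exponential power mixture model estimation

Let $\omega<1$. Far from the data, the weights $P_i(\theta)$ are of order $\exp\{-d(\theta)^\beta\}$, so an ejected component returns very slowly. It can then escape even when $\kappa>1$.

**Theorem 3.** *Assume C1–C2 and $\omega<1$. Suppose that either $\kappa<1$, or $\gamma_n=\gamma n^{-a}$ for large $n$ with $0<a<1/\kappa$. Then $\theta_n/(\log t_n)^{1/\beta}$ converges in distribution to the law with density*

$$\frac1{2\alpha}|y|^{-1-1/\alpha},\qquad|y|>1.$$

**Proof.** Put $\ell_n=(\log t_n)^{1/\beta}$ and $R_\pm=(1\pm\epsilon)\ell_n$, where $0<\epsilon<1$.

At distance $d\ge1$ from the data, step $k$ has length at most $C\gamma_ke^{-d^\beta}$. An iterate that lands at distance more than $R_+$ therefore moves, up to time $n$, by at most

$$Ct_n\exp\{-(R_+-1)^\beta\}=o(1). \tag{13}$$

For large $n$, at most one overshoot in $[m,n)$ can land that far. Summing (6) over $k$ and over both sides gives

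$$2S_nR_+^{-1/\alpha}\le1+o(1). \tag{14}$$

In particular, $S_n$ is bounded by a power of $\log t_n$. Under either hypothesis, $I_n=O(t_n^{1-c})$ for some $c>0$. Indeed, $I_n$ is bounded if $\kappa<1$. Otherwise $a<1$, $t_n$ has order $n^{1-a}$, and $a(\kappa-1)<1-a$. Also $e(R_-)=t_n^{(1-\epsilon)^\beta}$. Lemma 4 now gives

$$\sum_{k=m}^{n-1}\gamma_k\mathbb P(d(\theta_k)<R_-)=o(t_n).$$

With probability tending to one, some iterate in $[m,n)$ is therefore at distance at least $R_-$. Unless $d(\theta_m)\ge R_-$, this requires an overshoot that lands at least that far. By (6),

$$2S_nR_-^{-1/\alpha}\ge1-o(1).$$

Together with (14), and since $\epsilon$ is arbitrary, this proves $2S_n\ell_n^{-1/\alpha}\to1$.

Now fix $y>1$ and take $\epsilon<y-1$. Overshoots landing beyond $y\ell_n+1$ at different steps are disjoint events. By (13), each forces $\theta_n>y\ell_n$. Hence

$$\liminf_n\mathbb P(\theta_n>y\ell_n)\ge\lim_nS_n(y\ell_n)^{-1/\alpha}=\tfrac12y^{-1/\alpha}.$$

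The same argument, with the density in Lemma 2, gives the corresponding lower bound for every open interval whose closure lies in $\{|y|>1\}$. The stated density has total mass one, so these bounds imply convergence in distribution. □

## 5 Applications

### 5.1 The default gains

The gains used by Zhang and Liang (2008) are proportional to $1/n$ for large $n$, so $t_n$ has order $\log n$. Let $\beta<(3-\sqrt5)/2$ and let only the location be updated. Then $|\theta_n|$ has order $(\log n)^{1/(2-\beta)}$ for a single component, and order $(\log\log n)^{1/\beta}$ in a mixture. In both cases, each bounded set contains $\theta_n$ with probability tending to zero, although $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$. By Theorems 1 and 3, no other gain sequence satisfying C1 prevents this escape.

### 5.2 A contaminated sample

Let $K=2$ in Theorem 2. The zero of $h$ satisfies $(z_1-x_1)/(x_2-z_1)=(p_1/p_2)^{1/\alpha}$, and (8) gives

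$$\pi_i\propto p_i^{\,1/\alpha^2-1}.$$

For $\beta=1/2$, the theorem covers all $a\le3/4$, including the square-summable gains with $a>1/2$, and $\pi_i\propto p_i^3$. If one third of the sample sits at an outlying value, the algorithm is found near that value with limiting probability $1/9$. This holds however remote the value is, although the likelihood is maximized at the other one.

## 6 Discussion

We have identified the limit distribution of the SA algorithm in three regimes of the heavy-tailed case. None of the limits depends on the initial density. In Theorems 1 and 3, the limit does not depend on the data either. For a single component with $\kappa>1$, the data enter through the finite generator (8).

Our results concern univariate data and one free location. The proofs use the expansion of the maps $T_{n,i}$, and do not cover the simultaneous updating of scales, shapes and weights. We have not treated $\kappa=1$ for a single component, or $\kappa\ge1$ with $a\kappa=1$ for a mixture. When $\sum\gamma_n^\kappa<\infty$, Lemma 2, (5) and the Borel–Cantelli lemma show that only finitely many steps exceed any given length. The mechanism behind the three theorems is then absent.

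## 7 Proofs of the lemmas

**Proof of Lemma 1.** Write $T=T_{n,i}$ and $r=r_n\le1$. We first show that

$$\frac{|H''|}{H'T'}\le\frac Lr. \tag{15}$$

If $\delta\ge r$, this follows from (3) and $T'\ge1$. If $\delta<r$, then $T'\ge c\gamma_n\delta^{-1-\alpha}\ge cr/\delta$, while $|H''|/H'\le8/\delta$, and (15) follows again.

Each term of (4) is a positive multiple of $(q_n/T')\circ\psi$, for an inverse branch $\psi$ defined on all of $\mathbb R$. The derivative of its logarithm is bounded in absolute value by

$$\frac\ell{T'}+\frac{|T''|}{T'^2}=\frac\ell{T'}+\Big(1-\frac1{T'}\Big)\frac{|H''|}{H'T'}\le\max(\ell,L/r).$$

A sum of positive functions inherits a common Lipschitz bound on their logarithms. □

**Proof of Lemma 2.** The overshoot landing at $y$ starts from a point $\theta$ at distance $\delta\le r_n$ from $x_i$, where

$$\gamma_nP_i(\theta)\delta^{-\alpha}=s+\delta,\qquad g_{n,i}(y)=p_iq_n(\theta)/T_{n,i}'(\theta).$$

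We have $q_n(\theta)\le e^Lq_n(x_i)$ and $\delta\le(\gamma_n/s)^{1/\alpha}$. By (3),

$$1/T_{n,i}'\le\min(1,C\delta^{1+\alpha}/\gamma_n)\le C\gamma_n^{1/\alpha}\max(s,r_n)^{-1-1/\alpha}.$$

This proves the upper bound.

If $s/r_n\to\infty$, then $\delta/r_n\le(r_n/s)^{1/\alpha}\to0$. Consequently $q_n(\theta)\sim q_n(x_i)$, $\delta\sim[\gamma_n/\{(1+b_i)s\}]^{1/\alpha}$ and $T_{n,i}'\sim\alpha s/\delta$, uniformly in $n$. Substitution gives the asymptotic formula. □

**Proof of Lemma 3.** On $\mathcal D$, (3) gives $h'\ge cd^{-1-\alpha}$. The $j$th derivative of each $H(\cdot,x_i)$ is $O(d^{-j-\alpha})$ for $j\le2$, and $|h|$ is comparable to $d^{-\alpha}$ near the observations. It follows that $G$ is comparable to $d^{-\nu}$, and that

$$|G'|\le CG/d,\qquad|G''|\le CG/d^2,\qquad hG'\ge0.$$

Let $d\ge Mr_n$ and $\epsilon=\gamma_nd^{-1-\alpha}\le M^{-1-\alpha}$. Each $\psi_{n,i}(y)$ is within $\epsilon d$ of $y$, so it lies between the same two observations. Taylor's formula gives

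$$\psi_{n,i}(y)=y-\gamma_nH(y,x_i)+O(\epsilon^2d),\qquad\psi_{n,i}'(y)=1-\gamma_nH'(y,x_i)+O(\epsilon^2).$$

Therefore, for $M$ large,

$$\sum_ip_iG(\psi_{n,i})\psi_{n,i}'=G-\gamma_n(hG'+h'G)+O(\epsilon^2G)\le(1-c\epsilon)G.$$

Insert $q_n\le A_nG$ in the first sum of (4), and use Lemma 2 for the second. This proves the first bound.

If $d<Mr_n$, every preimage of $y$ lies within $(M+1)r_n$ of an observation. The inverse branches have derivative at most one, so

$$q_{n+1}(y)\le C\sum_iq_n(x_i)\le CJ_nr_n^{-1-1/\alpha}.$$

Since $G(y)\ge cr_n^{-\nu}$, the second bound follows. □

**Proof of Lemma 4.** Fix a small $\eta>0$ and divide the line into three regions.

*(i) The region $d<\eta$.* Let $V=\min(d,\eta)^{1+\alpha}$, which cannot increase when $d\ge\eta$. Suppose that $d(\theta_k)<\eta$, with nearest observation $x_i$. A draw of another observation raises $V$ by at most $C\gamma_k\eta^\alpha$. A draw of $x_i$ without overshoot lowers $V$ by at least $c\gamma_k$, because $(d-s)^{1+\alpha}\le d^{1+\alpha}-sd^\alpha$ for $0\le s\le d$. These two constants do not depend on $\eta$.

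For an overshoot landing at distance $s$ from $x_i$, the increment of $V$ is at most

$$-c\gamma_k+C\max\{\min(s,1),r_k\}^{1+\alpha}.$$

By Lemma 2, the last term has integral at most $CJ_{k,i}I_k$ against $g_{k,i}$. For $\eta$ small enough, we obtain

$$\mathbb EV(\theta_{k+1})-\mathbb EV(\theta_k)\le-c\gamma_k\mathbb P(d(\theta_k)<\eta)+CJ_kI_k.$$

As $I_k$ is non-decreasing, summation bounds the contribution of this region by $C(1+I_nS_n)$.

*(ii) The region $\mathcal D\cap\{d\ge\eta\}$.* Lemma 3 with $\nu=1+1/\alpha$ gives $A_{k+1}\le(1-c\gamma_k)A_k+CJ_k$. Hence $\sum_{k=m}^{n-1}\gamma_kA_k\le C(1+S_n)$. The region has probability at most $CA_k$ at time $k$.

*(iii) The region outside $\mathcal D$ with $d\ge\eta$.* Each visit to this region begins at time $m$ or with an overshoot. During a visit $d$ decreases, and while $d<R$, step $k$ lowers $d^{1+\alpha}$ by at least $c\gamma_k/e(R)$. A visit that begins at distance $s$ thus uses a total gain of at most $Ce(R)\min(s,R)^{1+\alpha}$ in $\{d<R\}$. By Lemma 2, step $k$ begins a visit at distance $s\ge\eta$ with density at most $CJ_ks^{-1-1/\alpha}$.

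Integrating over $s$, summing over $k$ and adding the three contributions proves the lemma. □

## References

Adler, R. L. and B. Weiss (1973), The ergodic infinite measure preserving transformation of Boole, *Israel Journal of Mathematics* **16**, 263–278.

Bianchi, P., W. Hachem and S. Schechtman (2022), Convergence of constant step stochastic gradient descent for non-smooth non-convex functions, *Set-Valued and Variational Analysis* **30**, 1117–1147.

Darling, D. A. (1952), The influence of the maximum term in the addition of independent random variables, *Transactions of the American Mathematical Society* **73**, 95–107.

Davis, D., D. Drusvyatskiy, S. Kakade and J. D. Lee (2020), Stochastic subgradient method converges on tame functions, *Foundations of Computational Mathematics* **20**, 119–154.

Feller, W. (1971), *An introduction to probability theory and its applications*, Vol. II, 2nd edn, Wiley, New York.

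González-Tokman, C., B. R. Hunt and P. Wright (2011), Approximating invariant densities of metastable systems, *Ergodic Theory and Dynamical Systems* **31**, 1345–1361.

Grimmer, B. (2019), Convergence rates for deterministic and stochastic subgradient methods without Lipschitz continuity, *SIAM Journal on Optimization* **29**, 1350–1365.

Hata, G. and K. Yano (2021), Arcsine and Darling–Kac laws for piecewise linear random interval maps, arXiv:2108.01332.

Imkeller, P. and I. Pavlyukevich (2008), Metastable behaviour of small noise Lévy-driven diffusions, *ESAIM: Probability and Statistics* **12**, 412–437.

Liverani, C. (1995), Decay of correlations, *Annals of Mathematics* **142**, 239–301.

Nakamura, F., Y. Nakano, H. Toyokawa and K. Yano (2022), Arcsine law for random dynamics with a core, arXiv:2206.00226.

Nguyen, H. H., Q. Nguyen, A. D. Nguyen and S. T. Maguluri (2026), Almost sure convergence of nonlinear stochastic approximation: an interplay of noise and step size, arXiv:2602.10580.

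Pavlyukevich, I. (2007), Cooling down Lévy flights, *Journal of Physics A* **40**, 12299–12313.

Robbins, H. and S. Monro (1951), A stochastic approximation method, *Annals of Mathematical Statistics* **22**, 400–407.

Thaler, M. (1998), The Dynkin–Lamperti arc-sine laws for measure preserving transformations, *Transactions of the American Mathematical Society* **350**, 4593–4607.

Zhang, J. and F. Liang (2008), Convergence of stochastic approximation algorithms under irregular conditions, *Statistica Neerlandica* **62**, 393–403.
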